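# An Elementary Proof of Termination and Correctness for LP-Based Weighted Model Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model integration (WMI) asks for the integral of a weight function over a set described by a logical formula. For semi-algebraic weights on bounded semi-algebraic sets, Akshay et al. approximate this integral by subdividing a box and classifying the pieces with linear programs (LPs). Their main theorem states that the procedure terminates with error at most any prescribed $\epsilon>0$. We give a short, self-contained proof of it. A single identity shows that every box contains a sub-box of fixed relative volume that the LPs classify, so the unclassified volume decays geometrically. We need no Positivstellensatz, no approximation estimates, and no facts about the size of zero sets or boundaries. As in the original algorithm, an upper bound on the weight is part of the input. We also make explicit three conditions that the pseudocode leaves open, none of which can be dropped: the LP degree is at least the input degree, every pending box is eventually processed, and subdivision shrinks the boxes.

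## 1 Introduction

WMI [Belle *et al.*, 2015] extends weighted model counting to probabilistic inference with continuous variables. Akshay *et al.* [2025a] gave a deterministic algorithm for it that handles semi-algebraic weights, including rational and radical functions. It expresses the integral as a volume and bisects an enclosing box repeatedly. A piece is accepted or discarded once LPs certify that it lies inside or outside the region.

The substance of their main theorem is termination. The LPs are modelled on Farkas' lemma [Farkas, 1902] and Handelman's theorem [Handelman, 1988]. The latter gives a certificate of *some* degree for a polynomial that is *strictly positive* on a box. The algorithm, however, works at a fixed degree, and its polynomials change sign. The natural argument therefore has two parts: small boxes away from the zero sets have certificates of the given degree, and boxes near the zero sets have small total volume.

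**Our contributions.** We replace both parts by one observation. If the partial derivatives of $f$ have sign certificates on a box, then $f$ has one near a corner of that box. To find the corner, start at the centre and move in the direction that takes $f$ away from zero. This gives the following.

1. We prove termination and correctness (Theorem 1) for arbitrary Boolean combinations of strict and non-strict polynomial inequalities. The proof covers every valid upper bound on the weight, every LP degree that is at least the input degree, every fair processing order, and every shrinking bisection rule.
2. The termination proof uses only the fundamental theorem of calculus and a geometric sequence. It also yields a decay rate that can be bounded independently of the coefficients of the input.

**Related Works.** The algorithm, the reduction to a volume and the theorem are due to Akshay *et al.* [2025a]. They defer the proof and the details of the LPs to an extended version [Akshay *et al.*, 2025b], which we were unable to consult. We therefore write the LPs in their standard form, and our comparison is with the route through the literature described next.

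Classifying boxes as inside, outside or undecided is the scheme of set inversion by interval analysis [Jaulin and Walter, 1993]. Fixed-degree positivity certificates under subdivision are known in the Bernstein basis [Boudaoud *et al.*, 2008; Leroy, 2012; Hamadneh *et al.*, 2019]. Such results start from a strictly positive function and use its minimum to bound the size of the cells. They address the first part of the argument above, and the zero sets must then be treated separately.

Our proof borrows two ideas. The first is to derive the sign of a polynomial from the signs of its derivatives, as in Thom's lemma and in root isolation by differentiation [Collins and Loos, 1976]. The closest precedents for our Lemma 2 are the univariate mixed and generalized Taylor formulas, which express Thom's lemma as algebraic identities [Lombardi *et al.*, 2014, Section 6.1; Alonso and Lombardi, 2022]. The second idea is the standard porosity argument of removing a fixed fraction of every cell [Mattila, 1995]. We apply it directly to the boxes that the LPs cannot classify. No result from these works is used in the proof.

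## 2 Preliminaries

**Semi-algebraic Sets and Functions.** A set is *semi-algebraic* if it is defined by a finite Boolean combination of *literals* $f\ge 0$ and $f>0$, with $f$ a real polynomial. A function is semi-algebraic if its graph is.

**Problem Statement.** The input consists of a semi-algebraic set $S\subseteq\prod_{i=1}^n[a_i,b_i]$, a semi-algebraic weight $w:\mathbb R^n\to\mathbb R_{\ge0}$ and a precision $\epsilon>0$. The task is to approximate
$$\mathrm{WMI}(S,w)=\int_S w(\mathbf x)\,d\mathbf x$$
to within $\epsilon$. As in [Akshay *et al.*, 2025a], the input provides a formula $\psi$ defining
$$S'=\{(\mathbf x,y): \mathbf x\in S,\ 0\le y\le w(\mathbf x)\}.$$
The vertical section of $S'$ over $\mathbf x\in S$ has length $w(\mathbf x)$, so Tonelli's theorem gives $\mathrm{vol}(S')=\mathrm{WMI}(S,w)$. We write $m=n+1$ and $z=(\mathbf x,y)\in\mathbb R^m$.

**Assumption: Enclosing Box.** The algorithm takes as an argument an upper bound $b$ for $w$ on $S$, which Akshay *et al.* compute in a preprocessing step. Any valid bound will do. Thus
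$$S'\subseteq H_0=\prod_{i=1}^n[a_i,b_i]\times[0,b].$$
If $w$ is unbounded on $S$, the algorithm has no valid input, and the integral may be infinite, as for $1/x$ on $(0,1]$. If $\mathrm{vol}(H_0)=0$, the algorithm immediately returns the correct value $0$. We therefore assume $\mathrm{vol}(H_0)>0$.

**Boxes and Grids.** A *box* is a set $H=\prod_{i=1}^m[l_i,u_i]$ with all $l_i<u_i$. Its *diameter* is the length of its longest side. Cutting every side into $N$ equal parts gives the *$N$-grid* of $H$, which consists of $N^m$ closed *cells*.

## 3 Algorithm

We recall the algorithm of Akshay *et al.* [2025a] and then state the theorem.

**Subset Decision Procedure.** Put both $\psi$ and $\neg\psi$ in conjunctive normal form (CNF), and let $P$ be the finite set of polynomials in their literals. Fix a degree $d$. A *certificate* for the literal $f\ge0$ on a box $H$ is an identity
$$f=\sum_{\substack{\alpha,\beta\in\mathbb N^m\\ |\alpha|+|\beta|\le d}}\lambda_{\alpha\beta}\prod_{i=1}^m(z_i-l_i)^{\alpha_i}(u_i-z_i)^{\beta_i},\qquad \lambda_{\alpha\beta}\ge0. \tag{1}$$
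For the literal $f>0$ we also require $\lambda_{00}>0$. If $f$ is linear, $d$ is replaced by $1$. Comparing coefficients turns the search for a certificate into an LP. A literal with a certificate clearly holds throughout $H$.

A CNF is *certified* on $H$ if each of its clauses contains a literal with a certificate. SubsetDecision$(H)$ returns Inside if the CNF of $\psi$ is certified, Outside if the CNF of $\neg\psi$ is certified, and Unknown otherwise. Hence Inside implies $H\subseteq S'$, and Outside implies $H\cap S'=\emptyset$.

**Algorithm 1** (Volume approximation)

```
Cover := {H0};  M := 0;  Error := vol(H0)
while Cover is nonempty and Error ≥ ε:
    choose a box H and remove it from Cover
    case SubsetDecision(H) of
        Inside:   M := M + vol(H);  Error := Error − vol(H)
        Outside:  Error := Error − vol(H)
        Unknown:  bisect one side of H and add both halves to Cover
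return M
```

**Assumptions on Unspecified Choices.** The pseudocode does not fix the degree, the box to choose, or the side to bisect. We require the following.

- **(A1) Degree.** $d\ge\deg f$ for every $f\in P$.
- **(A2) Fairness.** In an infinite run, every box added to Cover is eventually chosen. A first-in, first-out queue has this property.
- **(A3) Shrinking.** For each $\delta>0$, a run creates only finitely many boxes of diameter greater than $\delta$. This holds if we always bisect a longest side, or cycle through the coordinates with the depth.

**Example 1** (None of the conditions can be dropped). Take $S=[0,1]$, $w(x)=x^4$, $H_0=[0,1]^2$ and $\epsilon=0.1$. Let $\psi$ be the conjunction of $x\ge0$, $1-x\ge0$, $y\ge0$ and $x^4-y\ge0$. Each of the following choices makes the algorithm run forever.

- If $d\le3$, the last literal never has a certificate. No box is accepted, so $\mathrm{Error}\ge\mathrm{vol}(S')=1/5$ throughout.
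- If we always choose the box containing $(1,1)$, the chosen box meets both $S'$ and its complement. Error stays at $1$.
- If we only bisect the $y$-side, every box meets both $S'$ and its complement. Again Error stays at $1$.

**Theorem 1** (Termination and correctness). *Let $S\subseteq\prod_{i=1}^n[a_i,b_i]$ be a semi-algebraic set, $w$ a non-negative semi-algebraic function, $b$ an upper bound for $w$ on $S$, and $\epsilon>0$. Under (A1)–(A3), Algorithm 1 terminates, and its output satisfies*
$$\mathrm{WMI}(S,w)-\epsilon< M\le \mathrm{WMI}(S,w).$$
*In particular, $|M-\mathrm{WMI}(S,w)|\le\epsilon$.*

## 4 Proof of Termination and Correctness

The proof has three steps:

1. ***Good boxes are classified.*** We define a property of boxes that guarantees an answer other than Unknown.
2. ***Every box has a good cell.*** The cell has a fixed relative volume.
3. ***Volume decay.*** Repeating Step 2 brings Error below $\epsilon$.

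**Step 1. Good Boxes Are Classified.** Let $K_e(H)$ be the set of finite sums of terms
$$\lambda\, g_1\cdots g_k,\qquad \lambda\ge0,\quad 0\le k\le e,$$
in which each $g_j$ is an affine function that is strictly positive on $H$. Call a polynomial $f$ *definite* on $H$ if $f$ or $-f$ lies in $K_{\deg f}(H)$. We give the zero polynomial degree $0$, so all constants are definite.

Call $H$ *good* if every $f\in P$ is definite on it, and *bad* otherwise. If $H'\subseteq H$, then $K_e(H)\subseteq K_e(H')$. Hence definiteness and goodness pass to sub-boxes.

**Lemma 1.** *Under (A1), SubsetDecision does not return Unknown on a good box.*

*Proof.* Let $g$ be affine and strictly positive on $H$, and let $v$ be a vertex of $H$ minimizing $g$. Then
$$g(z)=g(v)+\sum_i(\partial_i g)\,(z_i-v_i),$$
where $g(v)>0$ and the $i$-th summand is a non-negative multiple of $z_i-l_i$ or of $u_i-z_i$. Multiplying out, every nonzero element of $K_e(H)$ has the form (1), with $e$ in place of $d$ and with $\lambda_{00}>0$.

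Now let $H$ be good. For each $f\in P$, either $f=0$, or one of $f>0$ and $-f>0$ has a certificate. So every literal has a constant truth value on $H$, and every true literal has a certificate. One of the two CNFs is then true on $H$. Each of its clauses contains a true literal, so it is certified. ∎

**Step 2. Every Box Has a Good Cell.** The next lemma is the key to the proof.

**Lemma 2.** *Let $f$ be a non-constant polynomial. If $\partial_1f,\dots,\partial_mf$ are definite on $H$, then $f$ is definite on some cell of the $4$-grid of $H$.*

*Proof.* Let $e=\deg f$, and let $c$ be the centre of $H$. Replacing $f$ by $-f$ if necessary, assume $f(c)\ge0$. Choose signs $\sigma_i\in\{\pm1\}$ with $\sigma_i\partial_if\in K_{e-1}(H)$. The fundamental theorem of calculus on the segment from $c$ to $z$ gives
$$f(z)=f(c)+\sum_{i=1}^m\sigma_i(z_i-c_i)\,q_i(z),\qquad q_i(z)=\int_0^1\sigma_i(\partial_if)\big((1-s)c+sz\big)\,ds. \tag{2}$$
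An affine function satisfies $g((1-s)c+sz)=(1-s)g(c)+s\,g(z)$. A term $\lambda g_1\cdots g_k$ of $\sigma_i\partial_if$ therefore contributes to $q_i$ the polynomial
$$\lambda\sum_{J\subseteq\{1,\dots,k\}}\left(\int_0^1s^{|J|}(1-s)^{k-|J|}\,ds\right)\prod_{j\notin J}g_j(c)\prod_{j\in J}g_j(z).$$
The integrals and the numbers $g_j(c)$ are positive, so $q_i\in K_{e-1}(H)$.

Let $H'$ be the corner cell whose $i$-th side is the top quarter of $[l_i,u_i]$ if $\sigma_i=1$, and the bottom quarter if $\sigma_i=-1$. Each $\sigma_i(z_i-c_i)$ is strictly positive on $H'$, so (2) shows that $f\in K_e(H')$. ∎

**Example 2.** For $f=xy-2$ on $[1,2]^2$, identity (2) reads
$$xy-2=\tfrac14+\tfrac12\left(x-\tfrac32\right)\left(y+\tfrac32\right)+\tfrac12\left(y-\tfrac32\right)\left(x+\tfrac32\right).$$
Every factor is positive on the corner cell $[\tfrac74,2]^2$.

Let $f_1,\dots,f_r$ be the non-constant polynomials among the members of $P$ and their partial derivatives of all orders, listed by non-decreasing degree.

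**Lemma 3.** *The $4^r$-grid of every box contains a good cell.*

*Proof.* Each first derivative of $f_j$ is constant or is one of $f_1,\dots,f_{j-1}$. So if $f_1,\dots,f_{j-1}$ are definite on a box, Lemma 2 gives a cell of its $4$-grid on which $f_1,\dots,f_j$ are all definite. Apply this for $j=1,\dots,r$, each time to the cell just obtained. ∎

**Step 3. Volume Decay.**

*Proof of Theorem 1.* At the start of every iteration, the accepted boxes, the discarded boxes and the boxes in Cover tile $H_0$ with disjoint interiors. The accepted boxes have total volume $M$, and those in Cover have total volume Error. Hence
$$M\le\mathrm{vol}(S')\le M+\mathrm{Error}.$$
On exit we have $\mathrm{Error}<\epsilon$, since an empty Cover means $\mathrm{Error}=0$. As $\mathrm{vol}(S')=\mathrm{WMI}(S,w)$, this proves the error bound.

For termination, put $\theta=4^{-mr}$ and refine $H_0$ repeatedly by $4^r$-grids. In each round, a good cell splits into good cells. By Lemma 3, at least a fraction $\theta$ of each bad cell becomes good. So the bad cells of the $4^{rt}$-grid of $H_0$ have total volume at most
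$$(1-\theta)^t\,\mathrm{vol}(H_0). \tag{3}$$
Fix $t$ such that this is less than $\epsilon$, and let $\delta$ be the shortest side length of a cell of that grid. The algorithm's boxes arise from $H_0$ by bisection, so each one of diameter at most $\delta$ lies within a single cell.

Suppose that the run is infinite. By (A3), only finitely many of its boxes are $H_0$ or halves of a box of diameter greater than $\delta$. By (A2), all of these have been chosen and removed by some iteration. At that point, every box in Cover is half of a box that lies within a single cell and received the answer Unknown. By Lemma 1, that cell is bad. Hence $\mathrm{Error}<\epsilon$ and the loop stops, a contradiction. ∎

**Remark** (Strict literals). An implementation may omit the requirement $\lambda_{00}>0$, once literals with $f=0$ have been simplified away. The proof still applies. Lemma 1 is unaffected, because the test becomes easier to pass. A nonzero polynomial of the form (1) is positive in the interior of $H$, so the answers Inside and Outside remain correct on interiors, which suffices for volumes.

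## Conclusion

We have proved that the LP-based WMI algorithm terminates with error below $\epsilon$, given an enclosing box, a sufficient LP degree, and fair, shrinking subdivision. The proof rests on identity (2), which builds a sign certificate for a polynomial from certificates for its derivatives. If the polynomials in $P$ have degree at most $D$, then $r\le|P|\binom{m+D}{m}$. The rate in (3) is therefore bounded in terms of $n$, $D$ and $|P|$ alone. This rate is very conservative and is not meant to predict running times in practice.
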